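# Realization Theory for Generic Affine LPV State-Space Representations with Unmeasured Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear parameter-varying state-space representations with affine dependence (LPV-SSAs) when the input and the output are observed without noise and the scheduling signal is unknown. Let the system have $m$ scheduling variables, $n\ge m+2$ states and $n_y$ outputs. Fix one of five model classes, which specify the matrices that may depend on the scheduling. We show that if $n_y>m$, then one generic input-output record determines almost every system of the class, among the models of that class with at most $n$ states and $m$ scheduling variables. The only ambiguities are a constant change of state basis and a constant affine change of scheduling coordinates. In continuous time, with generic analytic signals, the record can be arbitrarily short. In discrete time the condition $n_y>m$ is also necessary, and the shortest identifying record has length $mn^2/(n_y-m)+O(n\log n)$ when the other dimensions are fixed. In four of the classes, uniqueness holds for every system that passes an explicit rank test. We also prove uniqueness of the smallest LPV embedding for a class of nonlinear discrete-time systems, and a uniqueness theorem for single-output discrete-time systems with scheduled feedthrough and a small scheduling polytope.

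## I. Introduction

*Linear parameter-varying* (LPV) models describe a nonlinear or time-varying plant by linear equations whose coefficients are driven by a *scheduling variable*. Control design favors state-space representations whose matrices are affine in the current value of this variable, called *LPV-SSAs*. Realization theory tells us how much of such a model is dictated by the plant. Petreczky, Tóth and Mercère [1] gave the answer for known scheduling: two minimal LPV-SSAs that respond alike to every input and every scheduling signal differ by a constant change of state basis. Behavioral theories appear in [2], [3].

These results take the scheduling variable as given, although it is itself a modeling choice. It may stand for a quantity that no sensor measures, and recent methods learn it together with the system matrices [4]. Two modelers who fit the same input-output data will in general use different scheduling signals, and then the isomorphism theorem does not relate their models. It is not clear that anything does. An unknown scheduling signal brings new unknowns at every instant, and a competing model may choose them with hindsight, as arbitrary functions of the whole record. The question is thus whether the scheduling variable is a property of the plant at all.

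In this paper we show that generically it is, provided there are more outputs than scheduling variables. We treat both *discrete time* (DT) and *continuous time* (CT). Data are exact. Except in the last item below, models are compared within one of five classes, one of which contains all LPV-SSAs.

- If $n_y>m$ and $n\ge m+2$, almost every system has a property we call *rigidity*. One generic record of a rigid system determines the least number of scheduling variables, the least order for that number, and the matrices up to the two constant changes of coordinates. It also determines the scheduling signal. In DT this requires a bound on the order of competing models, and the signal is recovered after a transient (Theorems 1 and 2).
- For generic DT systems and records with $n\ge m+2$, no finite record suffices if $n_y\le m$. If $n_y>m$, we find the shortest sufficient length to leading order in $n$ (Theorem 3).
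- A rigid DT system with constant $B$ and $D$, scheduled by a suitably transcendental function of its state, has a unique smallest LPV embedding (Corollary 2).
- For almost every single-output DT system with scheduled feedthrough, at most as many scheduling variables as states and inputs together, and a small scheduling polytope, the set of *all* zero-state trajectories still determines the model (Theorem 4).

To our knowledge, no global uniqueness theorem was available for LPV-SSAs whose state and scheduling are both hidden. The identifiability theory of [5] assumes measured scheduling. Estimation methods for LPV input-output models with unmeasured scheduling are proposed in [6]. Martinelli [7] gives a local identifiability test for a given differential equation with unknown time-varying parameters. Such a test does not exclude distant models or models of another size. Global results exist for hidden switching among finitely many modes [8], [9] and for time-invariant systems with unknown sparse inputs [10]. In [11], [12] generic experiments identify finitely many parameters, whereas here the number of unknowns grows with the record.

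Our counting of unknowns is inspired by Sontag [11], and differential algebra is a standard tool for identifiability [13]. Lemma 2 below is a special case of Forney's theory of minimal bases [14]. Our use of it is akin to algebraic reflexivity of operator spaces [15].

Section II fixes the notation, and Section III introduces the model classes and rigidity. Section IV states the results. The proofs are in the Appendix.

## II. Notation

The symbol $\xi$ denotes $d/dt$ in CT and the forward shift in DT. In DT we write $x_t$ for $x(t)$. Standard basis vectors are denoted by $e_j$. For a word $s=s_1\cdots s_j$ over $\{0,\dots,m\}$ we put $|s|=j$ and $A_s=A_{s_j}\cdots A_{s_1}$.

All fields have characteristic zero. A family of scalars, vectors or matrices is **free** over a field $k$ if its entries are algebraically independent over $k$. We use the following standard facts [16, Ch. VIII].

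- Transcendence degree, written $\operatorname{trdeg}$, is additive in towers.
- A polynomial relation over $k$ that holds at a free point holds identically.
- If $f$ is a polynomial map over $k$ and $a$ is free, then $\operatorname{trdeg}(k(f(a))/k)$ is the maximal rank of the Jacobian of $f$.

If $k\subset\mathbb R$ is countable, then almost every real vector is free over $k$.

A pair $(P,Q)$ of $n_y\times m$ matrices is **zero-free** if $\lambda P+\mu Q$ is injective for all $(\lambda,\mu)\ne(0,0)$ over the algebraic closure. By elimination theory this is a Zariski-open condition defined over $\mathbb Q$.

## III. Preliminaries

An LPV-SSA $\Sigma$ is given by
$$\xi x=A(p)x+B(p)u,\qquad y=C(p)x+D(p)u. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $p\in\mathbb P\subseteq\mathbb R^m$. We have $A(p)=A_0+\sum_{i=1}^m p_iA_i$, and likewise for $B,C,D$. In CT, $u$ and $p$ are piecewise continuous and $x$ is absolutely continuous.

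The system $\Sigma$ that generates the data has $m,n,n_u\ge1$, and its set $\mathbb P$ has non-empty interior. A competing model $\Sigma'$ has dimensions $n',m'$ and an arbitrary scheduling set $\mathbb P'$.

The *sub-Markov parameters* of $\Sigma$ are the matrices $D_i$ and $C_iA_sB_j$. Those *up to length $L$* are the $D_i$ and the products with $|s|\le L$. We need three facts. The first two come from [1, Lemma 3 and Theorems 1 and 4].

**(F1)** $\Sigma$ is span-reachable from zero if and only if the columns of the $A_sB_j$ span $\mathbb R^n$. It is observable if and only if the rows of the $C_iA_s$ span $\mathbb R^n$. For any $\Sigma$, both spans are attained by words with $|s|<n$. We call $\Sigma$ *minimal* if it has both properties.

**(F2)** If $\Sigma$ is minimal and $\Sigma'$ has the same sub-Markov parameters, then $n'\ge n$. If $n'=n$, the two are isomorphic.

**(F3)** Suppose that $\Sigma$ is minimal, that both spans are attained with $|s|\le\nu$, and that $n'\le n$. If the sub-Markov parameters agree up to length $2\nu+1$, then the two are isomorphic.

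To see (F3), let $O$ and $R$ collect the rows and columns with $|s|\le\nu$. Since $OR=O'R'$ has rank $n$, we get $n'=n$, $R'=SR$ and $O'=OS^{-1}$ for an invertible $S$. Then $OA_iR=O'A_i'R'$ gives $A_i'=SA_iS^{-1}$.

**Definition 1 (Explanation and equivalence).** A *record* is the pair $(u,y)$ of a solution of (1) on a time interval. The model $\Sigma'$ *explains* the record if it has a solution $(x',u,p',y)$ on that interval. The *projected behavior* of $\Sigma$ is the set of its records on the whole time axis.

For an affine bijection $\phi$ of $\mathbb R^m$, let $\Sigma\circ\phi$ have the matrices $A(\phi(\cdot)),\dots,D(\phi(\cdot))$. We call $\Sigma'$ *equivalent* to $\Sigma$ if, scheduling sets aside, it is isomorphic to some $\Sigma\circ\phi$.

A record cannot determine more than the equivalence class. Note that nothing is assumed about how $x'(0)$ and $p'$ are chosen.

We consider five **model classes**, indexed by the matrices that may depend on $p$. The class $\mathcal C_{ABCD}$ contains all LPV-SSAs. In $\mathcal C_{AB}$, $\mathcal C_{AC}$ and $\mathcal C_A$, the unlisted matrices are constant and unknown. In $\mathcal C_{ABC}$ we have $D=0$. A member of a class is **generic** if the entries not fixed to zero by the class are free over $\mathbb Q$. Almost every member is generic.

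Direct substitution brings (1) to the *normal form*
$$\xi\eta=A(p)\eta+\tilde B(p)w,\qquad z=\tilde C(p)\eta+\tilde D(p)w+E(\xi)w, \tag{2}$$
with the following data.

| Class | $w$ | $\eta$ | $z$ | $\tilde B$ | $\tilde C$ | $\tilde D$ | $E(\xi)$ |
|---|---|---|---|---|---|---|---|
| $\mathcal C_{ABCD}$ | $u$ | $x$ | $y$ | $B(p)$ | $C(p)$ | $D(p)$ | $0$ |
| $\mathcal C_{AB}$ | $u$ | $x$ | $\xi y$ | $B(p)$ | $CA(p)$ | $CB(p)$ | $D\xi$ |
| $\mathcal C_{AC}$ | $\xi w=u$ | $x-Bw$ | $y$ | $A(p)B$ | $C(p)$ | $C(p)B$ | $D\xi$ |
| $\mathcal C_A$ | $\xi w=u$ | $x-Bw$ | $\xi y$ | $A(p)B$ | $CA(p)$ | $CA(p)B$ | $CB\xi+D\xi^2$ |
| $\mathcal C_{ABC}$ | $u$ | $x$ | $y$ | $B(p)$ | $C(p)$ | $0$ | $0$ |

For a DT record on $0\le t<T$, equation (2) holds for $1\le t\le T-2$. By inspection, $E$ and the sub-Markov parameters of $(A,\tilde B,\tilde C,\tilde D)$ up to length $L$ determine those of $\Sigma$ up to length $L$.

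Define the $n_y\times m$ matrices
$$J=\big[\tilde C_i\eta+\tilde D_iw\big]_{i=1}^m,\qquad H(\delta)=\big[\tilde D_i\delta\big]_{i=1}^m .$$
The matrix $J$ is the sensitivity of $z$ to $p$. In every class it is a function of $(x,u)$ alone.

**Definition 2 (Rigidity).** A system in one of the first four classes is *rigid* if

1. it is minimal;
2. in DT, the polynomial $\det A(p)$ is not identically zero;
3. the pair $(J(x,u),H(\delta))$ is zero-free for some $x,u,\delta$.

A system in $\mathcal C_{ABC}$ is called *rigid* if it is generic, $n\ge m+2$ and $n_y>m$.

For example, in $\mathcal C_A$ with $m=1$, condition 3 says that $\operatorname{rank}CA_1\ge2$ and $CA_1B\neq0$.

**Lemma 1 (Genericity).** If $n\ge m+2$ and $n_y>m$, then in each class every generic system is rigid and satisfies conditions 1 and 2. It also satisfies the span hypothesis of (F3) with $\nu=\lfloor\log_2n\rfloor$.

## IV. Main results

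In Subsections A–C, $\Sigma$ and $\Sigma'$ belong to the same class.

### A. Minimality and uniqueness from one record

**Theorem 1 (Discrete time).** Let $\Sigma$ be rigid, let $\bar n\ge n$, and put
$$d=\bar n+(m+1)(\bar n+n_y)(\bar n+n_u),\qquad T_0=n+1+(2d+1)(n+\bar n+4).$$
Fix any initial state and any $T\ge T_0$. For almost every $(u_t,p_t)_{t<T}$ the following holds. If $\Sigma'$ has $m'\le m$ and $n'\le\bar n$, and explains the record with scheduling $p'$, then:

1. $m'=m$ and $n'\ge n$;
2. for some affine bijection $\phi$, the models $\Sigma'$ and $\Sigma\circ\phi$ have the same sub-Markov parameters;
3. if $n'=n$, then $\Sigma'$ is equivalent to $\Sigma$;
4. $p_t=\phi(p'_t)$ for $T_0\le t\le T-2$.

Call a real-analytic pair $(u,p)$ *differentially free* if it satisfies no non-trivial polynomial differential equation with real coefficients.

This holds almost surely for $(0,p^*)+\sum_jc_jt^j/j!$, where $p^*\in\operatorname{int}\mathbb P$ and the entries of the $c_j$ are independent and uniform on a small interval around zero. Indeed, an equation with $N$ given monomials forces the determinant of these monomials at $N$ distinct times to vanish. That determinant is a non-zero polynomial in the derivatives at those times, and these have a joint density by Hermite interpolation.

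**Theorem 2 (Continuous time).** Let $\Sigma$ be rigid, let the initial state be arbitrary, and let $(u,p)$ be differentially free on $[0,t_f]$, where $t_f>0$. Suppose that $\Sigma'$, of any order and with $m'\le m$, explains the record with scheduling $p'$. Then conclusions 1–3 of Theorem 1 hold, and $p(t)=\phi(p'(t))$ wherever $p'$ is continuous.

The two theorems immediately give a counterpart of the isomorphism theorem of [1] in which the scheduling signal is not observed.

**Corollary 1 (Minimal realizations of projected behaviors).** In DT or CT, let $\Sigma$ be rigid and let its projected behavior be contained in that of $\Sigma'$. Then $m'\ge m$. If $m'=m$, then $n'\ge n$. If both are equalities, then $\Sigma'$ is equivalent to $\Sigma$.

**Example 1 (Minimality is not enough).** Let $m=1$ and $\left[\begin{smallmatrix}A_1&B_1\\C_1&D_1\end{smallmatrix}\right]=gh$, with $g$ a column and $h$ a row. Write $v=(x,u)$. Replace $h$ by any row $h'$ such that $h'v$ does not vanish along the record. The new model explains the record with $p'=p\,hv/(h'v)$, however many outputs there are. Here $J$ and $H(\delta)$ are parallel, so condition 3 fails.

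**Example 2 (The class must be fixed).** The DT system
$$x_{t+1}=A(I+p_tG)x_t+Bu_t,\qquad y_t=C(I+p_tG)x_t$$
is rigid in $\mathcal C_{AC}$ for almost all constant $A,B,C,G$ with $n,n_y\ge2$. Put $x'_t=(I+p_tG)x_t$ and $p'_t=p_{t+1}$. Then
$$x'_{t+1}=(I+p_t'G)(Ax'_t+Bu_t),\qquad y_t=Cx'_t .$$
This member of $\mathcal C_{AB}$ explains every record of the first system, but is not equivalent to it.

### B. The output threshold and the shortest record

A record *identifies* $\Sigma$ if every $\Sigma'$ with $n'\le n$ and $m'\le m$ that explains it is equivalent to $\Sigma$.

**Theorem 3 (Threshold and length).** Consider DT, any of the five classes, and $n\ge m+2$. There is a constant $c$, depending only on $m,n_u,n_y$, such that for every $T$ and almost every $(\Sigma,x_0,(u_t,p_t)_{t<T})$:

1. if $(T-1)(n_y-m)<m(n^2-m-1)$, the record does not identify $\Sigma$;
2. if $n_y>m$ and $T\ge \dfrac{mn^2}{n_y-m}+c\,n\log n$, the record identifies $\Sigma$.

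If $n_y\le m$, part 1 applies to every $T$. Hence a generic finite record can identify a generic system if and only if $n_y>m$, and the shortest such record has length
$$\frac{mn^2}{n_y-m}+O(n\log n).$$
Each sample spends $m$ of its $n_y$ numbers on the unknown scheduling. Asymptotically, all the remaining numbers are informative about the model.

**Remark 1.** The same obstruction occurs in CT. Suppose that $u,p$ are smooth and $J$ has full row rank on $[0,t_f]$, which requires $n_y\le m$. Perturb the $A_i$ slightly, keep the initial state, and apply the feedback
$$p'=p+J'^{\dagger}\big(z-\tilde C'(p)\eta'-\tilde D'(p)w-E(\xi)w\big),$$
where $\dagger$ denotes the pseudoinverse. By continuous dependence, the solution exists on $[0,t_f]$ and $J'$ keeps full row rank. It reproduces $z$, and hence $y$.

### C. Uniqueness of LPV embeddings

The scheduling signal need not be exogenous.

**Corollary 2 (Self-scheduled systems).** In DT, let $\Sigma$ be rigid in $\mathcal C_A$ or $\mathcal C_{AC}$. Let $\psi:\mathbb R^n\to\mathbb P$ be real-analytic. Assume that, for every $x$, the components of $u\mapsto\psi(x+Bu)$ are algebraically independent over $\mathbb R(u)$. Consider the nonlinear system obtained by setting $p_t=\psi(x_t)$, with a fixed initial state. If $\Sigma'$ explains all its input-output trajectories, then the conclusions of Corollary 1 hold.

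For $m=1$, the assumption holds for $\psi(x)=\sin(hx)$ and $\psi(x)=\tanh(hx)$ whenever the row $h$ satisfies $hB\ne0$. The competing embedding may use any scheduling map, static or dynamic.

### D. One output and bounded scheduling

Below the threshold, bounds on the scheduling can still make the full set of trajectories informative.

**Theorem 4 (Polytopic scheduling).** Consider DT and $n_y=1$. Let the rows $[C_i\ D_i]$, $1\le i\le m$, be linearly independent. Let $\mathbb P_0$ be a polytope with non-empty interior. Suppose that, for some $\delta$, the time-invariant triple $(A_0,B_0\delta,C_0)$ is minimal and $D(p)\delta$ takes distinct values on the vertices of $\mathbb P_0$.

Then for $\mathbb P=\varepsilon\mathbb P_0$ and all sufficiently small $\varepsilon>0$ the following holds. Every LPV-SSA $\Sigma'$ with the same input-output trajectories from the zero state has $n'\ge n$. If $n'=n$, then $m'\ge m$. If both are equalities, then $\Sigma'$ is equivalent to $\Sigma$.

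If $m\le n+n_u$, almost every single-output system in $\mathcal C_{ABCD}$ satisfies these hypotheses.

## V. Conclusions

Within each of five model classes, a generic LPV-SSA with $n\ge m+2$ and more outputs than scheduling variables is determined by one generic input-output record. Its scheduling variable is therefore intrinsic up to an affine change of coordinates. In DT the threshold is exact and the record length is optimal to leading order. The results concern exact data and do not provide an efficient algorithm. Noise sensitivity, computation, and a necessary and sufficient replacement for rigidity remain open.

## Appendix: Proofs of the main results

### A. Rigidity and the basic step

**Lemma 2.** Let $(P,Q)$ be zero-free over a field $F$. Let $f\in F(s)^m$ satisfy $(P+sQ)f=a+sb$ with $a,b\in F^{n_y}$. Then $f$ is constant, so $Pf=a$ and $Qf=b$. In particular, $b=0$ implies $a=0$.

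*Proof.* At a finite pole $s_0$ of $f$, the leading Laurent coefficient would lie in $\ker(P+s_0Q)$. Hence $f$ is a polynomial. If its degree were positive, its leading coefficient would lie in $\ker Q$. ∎

*Proof of Lemma 1.* Each requirement is Zariski-open and defined over $\mathbb Q$. It therefore suffices to meet each one separately by some member of the class.

Take $B_0e_1=e_1$, $A_0e_j=e_{2j}$ and $A_1e_j=e_{2j+1}$, where $e_j=0$ for $j>n$. Words of length at most $\lfloor\log_2n\rfloor$ then give reachability. The transposed choice gives observability. Condition 2 holds for $A(p)=I$.

For condition 3, take $x=e_1$, $u=0$ and $\delta=e_1$. If $B$ is constant, take $B\delta=e_2$. If $C$ is constant, let its image contain $e_1,\dots,e_{m+1}$. The remaining entries can be chosen so that $J=[e_1\cdots e_m]$ and $H(\delta)=[e_2\cdots e_{m+1}]$. This pair is zero-free. ∎

**Lemma 3.** A rigid system in $\mathcal C_{ABC}$ has the following properties.

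1. The pair $(J(x),J(B(a)\delta))$ is zero-free for some $x,a,\delta$.
2. The maps $a\mapsto C(a)B(a)e_1$ and
$$h(a,b,c)=\big(C(b)B(a),\ C(c)B(b),\ C(c)A(b)B(a)\big)$$
have injective differentials at the origin.
3. If affine bijections $\alpha,\beta$ satisfy $C(\alpha(a))B(\beta(b))=C(a)B(b)$ identically, then both are the identity.

*Proof.* For part 1, use the example given for $\mathcal C_{AC}$ above.

For part 2, one example again suffices. Take $A(p)=I$, linearly independent vectors $b_j=B_je_1$, and $C_ib_0=C_0b_i=e_i$ for $1\le i\le m$. In the first input column, the differentials are $\dot a\mapsto2\dot a$ and $(\dot a,\dot b,\dot c)\mapsto(\dot a+\dot b,\dot b+\dot c,\dot a+\dot c)$. Both are injective.

For part 3, let $Q_l$ be the square matrix with entries $Q_{l,ij}=(C_iB_je_1)_l$, $0\le i,j\le m$. The vectors $B_je_1$ are linearly independent, so $(Q_1,Q_2)$ is free over $\mathbb Q$. Represent $\alpha$ and $\beta$ by matrices $\hat\alpha,\hat\beta$ acting on vectors $(1,a)$. Then $\hat\alpha^\top Q_l\hat\beta=Q_l$, so $\hat\beta$ commutes with $Y=Q_1^{-1}Q_2$. It also fixes the row $\rho=(1,0,\dots,0)$, and hence every row $\rho Y^j$. By freeness these rows span the row space. Thus $\hat\beta=I$, and then $\hat\alpha=I$. ∎

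Put $N(p)=[\tilde C(p)\ \tilde D(p)]$, $v=(\eta,w)$ and $v'=(\eta',w)$. If $\Sigma'$ explains a record of $\Sigma$, subtracting the output equations in (2) gives
$$Jp=N'(p')v'-N_0v+(E'-E)(\xi)w. \tag{3}$$
Let $\ell$ be the degree of $E'-E$, with $\ell=0$ if $E'=E$. Since $E$ and $E'$ have no constant term, $\ell=0$ holds only in that case.

The next lemma shows that a competitor which cannot anticipate the input must use the true scheduling variable.

**Lemma 4.** Let $\Sigma$ be rigid in one of the first four classes. Let $k\subseteq k'\subseteq F$ be fields, with the entries of $\Sigma$ in $k$ and those of $\Sigma'$ in $k'$. Suppose that (3) holds in an extension of $F$, that $(x,u)$ is free over $k$, and that $F$ contains the entries of $\eta$, $\eta'$ and $\xi^jw$ for $j<\ell$. Assume that

- **(a)** $(\xi^\ell w,p')$ is free over $F$;
- **(b)** $(w,p)$ is free over $k'(\eta)$.

Then $E'=E$ and $p=\phi(p')$. Here $\phi$ is a surjective affine map over $k'$ which depends only on $\Sigma$ and $\Sigma'$.

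*Proof.* The vectors $\delta$ for which condition 3 can be met form a non-empty Zariski-open set, so they include a basis of $\mathbb Q^{n_u}$. For $\delta$ in this basis, the pair $(J,H(\delta))$ is zero-free at our point, because $(x,u)$ is free over $k$. Substituting $w+s\delta$ for $w$, with $\eta$ fixed, turns $J$ into $J+sH(\delta)$.

Suppose that $\ell\ge1$. Then $J$ has entries in $F$. Apply its left annihilator to (3) and compare coefficients of $\xi^\ell w$, using (a). It follows that each column $g$ of the leading coefficient of $E'-E$ has the form $g=Jf$. The entries of $f$ lie in $k'(\eta,w)$. By (b) we may substitute $w+s\delta$ for $w$, which gives $(J+sH(\delta))f(s)=g$. Lemma 2 yields $g=0$, a contradiction. Hence $\ell=0$.

By (3), $p$ is now a rational function of $w$ over $F(p')$. By (a) we may substitute $w+s\delta$ for $w$, and obtain
$$(J+sH(\delta))f(s)=Jp+s\big(\tilde D'(p')-\tilde D_0\big)\delta .$$
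Lemma 2 gives $f=p$ and $\tilde D(p)\delta=\tilde D'(p')\delta$. As $\delta$ runs through a basis, $\tilde D(p)=\tilde D'(p')$.

The affine map $\tilde D$ is injective because $H(\delta)$ is. Let $\phi$ be the composition of $\tilde D'$ with a fixed affine left inverse of $\tilde D$ over $k$. Then $p=\phi(p')$, and $\phi$ is onto by (b). ∎

**Lemma 5.** Let $k'\subseteq F$, let $(a,b)$ be free over $F$, and let $\phi$ be an affine map over $F$. If $\phi(a)$ is algebraic over $k'(a,b)$, then the coefficients of $\phi$ are algebraic over $k'$.

*Proof.* Each component satisfies a non-trivial relation $P(a,b,\phi_i(a))=0$ over $k'$, and this relation holds identically in $(a,b)$. Specialize $(a,b)$ to rational points at which $P(a,b,\cdot)\ne0$. Then $\phi_i$ takes values algebraic over $k'$ on a Zariski-dense set of rational points, which contains an affine basis. ∎

### B. Proofs in discrete time

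The following lemma is a variant of the structural reachability result [1, Theorem 6].

**Lemma 6.** Let $\Sigma$ be span-reachable from zero, with $\det A(p)\not\equiv0$. Let $k$ contain the entries of $\Sigma$ and $x_0$, and let $(u_t,p_t)_t$ be free over $k$. Then $(x_t,u_t,p_t)$ is free over $k$ for every $t\ge n$.

*Proof.* Let $V_j(p_0,\dots,p_{j-1})$ be the subspace reachable from zero in $j$ steps, viewed as a rational function of its arguments. Suppose that $\dim V_{j+1}=\dim V_j$. The space $V_{j+1}(p_0,\dots,p_j)$ contains $V_j(p_1,\dots,p_j)$, $A(p_j)V_j(p_0,\dots,p_{j-1})$ and $\operatorname{Im}B(p_j)$. Hence
$$V_j(p_1,\dots,p_j)=A(p_j)V_j(p_0,\dots,p_{j-1})\supseteq\operatorname{Im}B(p_j).$$
The left side does not involve $p_0$, so $V_j$ does not depend on its first argument. Repeating this argument shows that $V_j$ is constant. It is then invariant under all $A_i$ and contains all $\operatorname{Im}B_i$, so it is the whole space.

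The dimension therefore increases until it reaches $n$. For $t\ge n$, $x_t$ is a surjective affine function of the past inputs over $k(p_0,\dots,p_{t-1})$. The claim follows. ∎

**Proposition 1.** Let $\Sigma$ be rigid. Let $k\subset\mathbb R$ contain the entries of $\Sigma$ and $x_0$, and let $(u_t,p_t)_{t<T}$ be free over $k$. Suppose that $\Sigma'$, in the same class and with $m'\le m$, explains the record. Put $k'=k(\Sigma')$, and let the integers $d,L$ satisfy
$$d\ge n'+\operatorname{trdeg}(k'/k),\qquad L\ge1,\qquad T\ge T_0:=n+1+(2d+1)(L+4).$$
Then $m'=m$, and for some affine bijection $\phi$ the sub-Markov parameters of $\Sigma\circ\phi$ and $\Sigma'$ agree up to length $L$. If $L\ge n+n'$, they all agree, and $p_t=\phi(p'_t)$ for $T_0\le t\le T-2$.

*Proof.* **Step 1: hindsight can be used only a bounded number of times.** Let $\mathcal T=\{n,\dots,T_0-2\}$, a set of $(2d+1)(L+4)$ instants. By Lemma 6, $J_t=J(x_t,u_t)$ is injective for $t\ge n$. Define
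$$F_n=k'(\eta_n,\eta_n',w_n,\dots,w_{n+\ell-1}),\qquad F_{t+1}=F_t(w_{t+\ell},p_t').$$
By (2), (3) and induction, $\eta_t$ and $\eta_t'$ have entries in $F_t$, and $p_t$ has entries in $F_{t+1}$.

The family $(w_{t+\ell},p_t)_{t\in\mathcal T}$ is free over $k(\eta_n,w_n,\dots,w_{n+\ell-1})$. The field $F_n$ has transcendence degree at most $d$ over this field. Hence
$$\sum_{t\in\mathcal T}\operatorname{trdeg}(F_{t+1}/F_t)\ \ge\ |\mathcal T|(n_u+m)-d .$$
Each term is at most $n_u+m'$, and $|\mathcal T|>d$. So $m'=m$, and at all but at most $d$ instants:

- **(a)** $(w_{t+\ell},p_t')$ is free over $F_t$.

The same count for the tower $k'(\eta_n,(w_j,p_j)_{n\le j<t})$ shows that, at all but at most $d$ instants:

- **(b)** $(w_t,p_t)$ is free over $k'(\eta_t)$.

Split $\mathcal T$ into $2d+1$ blocks of length $L+4$. On one block, say $\tau\le t\le\tau+L+3$, both (a) and (b) hold throughout.

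**Step 2: the scheduling signals are related on this block.** We claim that $E'=E$ and that $p_t=\phi(p_t')$ for $\tau\le t\le\tau+L+1$, with one affine bijection $\phi$ over $F_\tau$. In the first four classes this is Lemma 4.

In $\mathcal C_{ABC}$ we have $E=E'=0$, and (3) reads
$$J(x_t)p_t=C'(p_t')x_t'-C_0x_t .$$
Hence $p_t=\phi_t(p_t')$, with $\phi_t$ affine over $F_t$.

Let $t$ and $t+1$ lie in the block. The input $u_t$ is free over $F_t(p'_t,p'_{t+1})$, and this field contains $p_t$. Substitute $u_t+s\delta$ for $u_t$ in the equation at time $t+1$. The matrix on the left becomes $J(x_{t+1})+sJ(B(p_t)\delta)$. By Lemma 6 and invertibility of $A(p_t)$, the pair $(x_{t+1},p_t)$ is free over $k$. By Lemma 3(1), the pencil is therefore zero-free for $\delta$ in a basis of $\mathbb Q^{n_u}$. Lemma 2 gives
$$C(p_{t+1})B(p_t)=C'(p'_{t+1})B'(p'_t). \tag{4}$$

Since $J(B(p_t)\delta)$ is injective, (4) shows that $p_{t+1}$ has entries in $k'(p_t,p'_t,p'_{t+1})$. So all $p_t$ of the block lie in $F_\tau(p'_\tau,\dots,p'_{\tau+L+3})$. The inputs of the block are free over this field. For $\tau\le t\le\tau+L+1$, comparing coefficients of $u_t$ in $y_{t+2}$ yields
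$$C(p_{t+2})A(p_{t+1})B(p_t)=C'(p'_{t+2})A'(p'_{t+1})B'(p'_t).$$
Together with (4) and Lemma 3(2), this makes $p_t$ algebraic over $k'(p'_t,p'_{t+1},p'_{t+2})$. By Lemma 5, the coefficients of $\phi_t$ are algebraic over $k'$. By (b), $\phi_t$ is then bijective.

Equation (4) now gives $C(\phi_{t+1}(a))B(\phi_t(b))=C'(a)B'(b)$ identically in $a,b$, for $\tau\le t\le\tau+L$. Compare consecutive values of $t$ and apply Lemma 3(3). It follows that $\phi_\tau=\dots=\phi_{\tau+L+1}$, which proves the claim.

**Step 3: the models agree.** Let $\Delta$ be the parallel connection of the normal forms of $\Sigma\circ\phi$ and $\Sigma'$, with the outputs subtracted. Its state is $\zeta=(\eta,\eta')$. Started at $\zeta_\tau$ and driven by $(w_t,p_t')$, it has zero output for $L+2$ steps. These signals are free over $F_\tau$, so comparing coefficients gives
$$D^\Delta_i=0,\qquad C_i^\Delta A_s^\Delta B_j^\Delta=0,\qquad C_i^\Delta A_s^\Delta\zeta_\tau=0\qquad(|s|\le L).$$
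This proves the first assertion.

If $L\ge n+n'$, these equalities hold for all $s$ by (F1). The output of $\Delta$ from $\zeta_\tau$ then vanishes under all signals. Suppose that $p_j=\phi(p_j')$ for $\tau\le j<t$, where $t\le T-2$. Then
$$N(\phi(p_t'))v_t=N'(p_t')v_t'=N(p_t)v_t .$$
Injectivity of $J_t$ gives $p_t=\phi(p_t')$, and induction completes the proof. ∎

*Proof of Theorem 1.* The field $k=\mathbb Q(\Sigma,x_0)$ is countable, so almost every experiment is free over it. Apply Proposition 1 with $L=n+\bar n$, and then (F2). ∎

*Proof of Corollary 2.* Choose the inputs one at a time. By the assumption on $\psi$, a non-zero polynomial evaluated at $(u_t,\psi(A(p_t)x_t+Bu_t))$ is a non-zero analytic function of $u_t$. So for almost every $u_t$, the pair $(u_t,p_{t+1})$ is free over the countable field generated by $\Sigma$, $x_0$, $p_0$ and the earlier pairs.

Consequently $(u_t,p_t)_{t\ge1}$ is free over $k=\mathbb Q(\Sigma,x_0,p_0,u_0)$, which contains $x_1$. If $m'\le m$, apply Proposition 1 from time $1$ with $L=n+n'$, and then (F2). ∎

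### C. Proofs in continuous time

**Lemma 7.** Work in a differential field whose constants include $\mathbb R$. Let $F$ be a subfield finitely generated over $\mathbb R$, and let $g$ be an $r$-tuple with $\dot F\subseteq F(g)$. Suppose that the differential field generated by $F(g)$ contains $r_0\ge r$ elements that satisfy no non-trivial differential equation over $\mathbb R$. Then $r=r_0$ and $g$ is free over $F$.

*Proof.* Choose a transcendence basis $g_*\subseteq g$ of $F(g)/F$, of size $\rho\le r$. Put $F_j=F(g,\dot g_*,\dots,g_*^{(j)})$. Differentiating minimal polynomials shows that $\dot F_j\subseteq F_{j+1}$. We have $\operatorname{trdeg}(F_j/\mathbb R)\le j\rho+O(1)$. The $r_0$ elements and their derivatives give $\operatorname{trdeg}(F_j/\mathbb R)\ge jr_0-O(1)$. Hence $\rho\ge r_0$. ∎

*Proof of Theorem 2.* **Step 1: the true state is free.** The state $x$ is analytic. By Lemma 7, $(u,p)$ is free over $\mathbb R(x)$.

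Let $\mathfrak b\subset\mathbb R[X]$ be the ideal of polynomials vanishing along $x$. Differentiating and comparing coefficients shows that $\mathfrak b$ is stable under the operators $(A_iX)\cdot\nabla$. It is also stable under $\partial_b$ for every column $b$ of every $B_i$. The commutator of $\partial_b$ with $(A_iX)\cdot\nabla$ is $\partial_{A_ib}$. By span-reachability, $\mathfrak b$ is stable under all partial derivatives. A non-zero element of least degree would then be constant, so $\mathfrak b=0$. Thus $(x,u,p)$ is free over $\mathbb R$.

**Step 2: an algebraic copy of the competing solution.** The signal $p'$ need not be differentiable, so we first replace it. Take any open interval $I_0\subset(0,t_f)$ on which $p'$ is continuous. Let $\mathcal F$ be the field of quotients of real-analytic functions on $(0,t_f)$.

For an open interval $I\subseteq I_0$, let $\mathfrak a_I\subset\mathcal F[X']$ be the ideal of polynomials that vanish along $x'$ on $I$, away from poles. The ring is Noetherian, so we can choose $I$ with $\mathfrak a_I$ maximal among these ideals. This ideal is prime. Indeed, if $PQ\in\mathfrak a_I$ and $P\notin\mathfrak a_I$, then $Q$ vanishes along $x'$ on a subinterval, and maximality gives $Q\in\mathfrak a_I$.

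Let $\mathcal K$ be the fraction field of $\mathcal F[X']/\mathfrak a_I$, and let $\bar x$ be the class of $X'$. Since all functions are real, $-1$ is not a square in $\mathcal K$.

Let $P_1,\dots,P_g$ generate $\mathfrak a_I$, and let $\dot P_j$ be obtained by differentiating coefficients. Consider the linear equations in $a\in\mathcal K^{m'}$
$$y=C'(a)\bar x+D'(a)u,\qquad \dot P_j(\bar x)+\nabla P_j(\bar x)\big(A'(a)\bar x+B'(a)u\big)=0 .$$
If they were inconsistent, a combination of them with polynomial coefficients would read $R(\bar x)=0$ with $R\notin\mathfrak a_I$. But $a=p'(t)$ solves them pointwise along $x'$, so $R$ would vanish along $x'$ on $I$. Hence a solution $\bar p\in\mathcal K^{m'}$ exists.

The second group of equations says that the derivation of $\mathcal F$ extends to $\mathcal K$ by $\dot{\bar x}=A'(\bar p)\bar x+B'(\bar p)u$. Thus $(\bar x,u,\bar p,y)$ solves $\Sigma'$ in $\mathcal K$. Let $\bar\eta$ be its normal-form state.

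**Step 3: the scheduling signals are related.** Put $F=\mathbb R(\eta,\bar\eta,(w^{(j)})_{j<\ell})$ and $g=(w^{(\ell)},\bar p)$. By Step 1, $J$ is injective. So (3) puts $p$ in $F(g)$, and therefore $\dot F\subseteq F(g)$. Lemma 7 gives $m'=m$ and condition (a) of Lemma 4. Applied to $\mathbb R(\eta)$ and $(w,p)$, it gives condition (b).

In the first four classes, Lemma 4 with $k=k'=\mathbb R$ now yields $E'=E$ and $p=\phi(\bar p)$, where $\phi$ is a real affine bijection.

In $\mathcal C_{ABC}$, equation (3) gives $p=\phi(\bar p)$ with $\phi$ affine over $F$, and we must show that $\phi$ is real. For $f\in F$, the derivative $\dot f$ is affine in $u$ over $F(\bar p)$. Let $\partial f$ be the coefficient of the first input. Extend $\partial$ to a derivation of $F(\bar p)$ by $\partial\bar p=0$. Then
$$\partial x=B(p)e_1,\qquad \partial\bar x=B'(\bar p)e_1,\qquad \partial^2\big(C(p)x\big)=\partial^2\big(C'(\bar p)\bar x\big)=0 .$$
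Pass to the formal series $f(s)=\sum_j(\partial^jf)s^j/j!$, and put $p_0(s)=1$. For every output $l$, the series
$$\sum_{i=0}^m c_{li}\,p_i(s)+\sum_{i,j=0}^mQ_{l,ij}\,p_i(s)\int_0^sp_j \tag{5}$$
has no terms of degree at least $2$. Here $c_{li}=(C_ix)_l$, and $Q_{l,ij}$ is as in Lemma 3. Call $(c_{li},Q_{l,ij})_{i,j}$ the *parameters of output $l$*. Since $n\ge m+2$, the vectors $x,B_0e_1,\dots,B_me_1$ are linearly independent. By genericity and Step 1, the parameters of all outputs, together with $p$, are free over $\mathbb Q$.

Suppose that $p(s)$ is not constant. Let $\pi_1,\dots,\pi_r$ be the reduced echelon basis of the span of the coefficients of $p(s)-p$. Write $p(s)=p+\sum_{a=1}^r\pi_a\sigma_a(s)$. The series $\sigma_a$ are linearly independent and vanish at $0$.

Choose $r$ outputs on which $J(x)[\pi_1\cdots\pi_r]$ is invertible. For these outputs, (5) determines recursively all coefficients of $\sigma$ of degree at least $2$. Let $k_0$ be generated over $\mathbb Q$ by $p$ and the parameters of these outputs. Then all coefficients of $p(s)$ lie in $k_1=k_0(\pi,\sigma'(0))$, and
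$$\operatorname{trdeg}(k_1/k_0)\le r(m-r)+r=r(m+1-r).$$

The span of $p_0(s),\dots,p_m(s)$ has a basis $\gamma_0,\dots,\gamma_r$ with vanishing orders $0=o_0<\dots<o_r$. The $r+1$ series $\gamma_r\int\gamma_a$ have the distinct orders $o_r+o_a+1\ge2$. Hence (5) imposes at least $r+1$ independent linear equations over $k_1$ on the parameters of each of the other $n_y-r$ outputs. These parameters are free over $k_0$, so
$$\operatorname{trdeg}(k_1/k_0)\ge(r+1)(n_y-r)>r(m+1-r).$$
This is a contradiction.

Thus $\partial p=0$, and so $C(p)B(p)e_1=C'(\bar p)B'(\bar p)e_1$. By Lemma 3(2), $p$ is algebraic over $\mathbb R(\bar p)$. By Lemma 5, the coefficients of $\phi$ are algebraic over $\mathbb R$. They are real because $-1$ is not a square in $\mathcal K$. Finally, $\phi$ is bijective because $p$ is free over $\mathbb R$.

**Step 4: the models agree.** Let $\Delta$ be the difference system of Proposition 1, with state $\zeta=(\eta,\bar\eta)$. Its output is zero, and $(w,\bar p)$ is free over $\mathbb R(\zeta)$. So $D_i^\Delta=0$ and $C_i^\Delta\zeta=0$. If a real row $\lambda$ satisfies $\lambda\zeta=0$, differentiation gives $\lambda A_i^\Delta\zeta=0$ and $\lambda B_i^\Delta=0$. By induction, all sub-Markov parameters of $\Delta$ vanish. With (F2), this proves conclusions 1–3.

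The relations $C_i^\Delta\zeta=0$ are polynomial in $\bar x$, so they hold along the actual state $x'$ on $I$. Therefore $J(t)\big(\phi(p'(t))-p(t)\big)=0$ on $I$. The analytic matrix $J(t)$ is injective outside a discrete set, so $p=\phi(p')$ on $I$.

The map $\phi$ does not depend on $I$, by Lemma 4 in the first four classes and by Lemma 3(3) in $\mathcal C_{ABC}$. Since $I_0$ was arbitrary, $p=\phi(p')$ holds on a dense set, and hence at every continuity point of $p'$. ∎

### D. Proof of Theorem 3

Assume that the unconstrained entries of $\Sigma$, together with $x_0$ and $(u_t,p_t)_{t<T}$, are free over $\mathbb Q$. This holds almost everywhere.

*Proof of part 1.* Vary $A_0,\dots,A_m$ and $T-1$ scheduling values, keeping everything else fixed. Use $p_0,\dots,p_{T-2}$ if $C$ is constant in the class, and $p_1,\dots,p_{T-1}$ otherwise. The output $y_0$ is unaffected. Let $f$ be the resulting polynomial map to $(y_1,\dots,y_{T-1})$.

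Let $\rho$ be the rank of the differential of $f$, and $\rho_0$ the rank of its part with respect to the scheduling values. At our free point both ranks are maximal, hence locally constant. Clearly $\rho\le(T-1)n_y$.

The scheduling part is block triangular, with diagonal blocks $J(x_t,u_t)$. Each block has rank $\min(m,n_y)$, because $x_t$ is an invertible affine function of $x_0$ and so $(\Sigma,x_t,u_t)$ is free. Thus $\rho_0\ge(T-1)\min(m,n_y)$.

By the constant rank theorem, the projection of the level set of $f$ to the matrices $A_i$ contains a manifold of dimension
$$(m+1)n^2-(\rho-\rho_0)\ \ge\ (m+1)n^2-(T-1)\max(n_y-m,0)\ >\ n^2+m(m+1).$$
All these systems explain the record. The equivalence class of $\Sigma$ is a semialgebraic set of dimension at most $n^2+m(m+1)$, so some of them are not equivalent to $\Sigma$. ∎

For part 2, put $q=n_y-m$, $r=\lfloor(n-m-1)/q\rfloor$ and $T_1=mqr^2$. Then $0\le mn^2-qT_1=O(n)$. We first show that the first $T_1$ samples contain no redundancy.

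**Lemma 8.** The outputs $(y_t)_{t<T_1}$ are free over $\mathbb Q((u_t)_{t<T_1})$.

*Proof.* We may assume $r\ge1$. It suffices to find one point at which the Jacobian of $(\Sigma,x_0,p)\mapsto(y_t)_{t<T_1}$ is onto. We take $u=0$, $B=0$, $D=0$ and constant $C$, which is allowed in every class.

Use $m+1$ states $\theta_0,\dots,\theta_m$ with $\xi\theta_0=\theta_0=1$ and $\xi\theta_i=p_i\theta_0$. Let $\theta_1,\dots,\theta_m$ be the first $m$ outputs. Varying $p$ and the initial values of the $\theta_i$ varies these outputs arbitrarily.

Use $qr$ further states $\chi=(\chi^1,\dots,\chi^q)$ with $\xi\chi=\Lambda\chi$. Here $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_q)$ is diagonal, with distinct non-zero rational entries. Let output $m+j$ be $c\chi^j$, where $c=(1,\dots,1)$. Set the remaining states to zero, and take $(\chi_0,p)$ free over $\mathbb Q$.

Perturb the initial value of $\chi^j$ by $\omega_0$, and the $j$th block row of the $\chi$-part of $A_i$ by $G_i\in\mathbb R^{r\times qr}$, for $1\le i\le m$. To first order, only output $m+j$ changes. Its variation is $\lambda_t=c\omega_t$, where
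$$\omega_{t+1}=\Lambda_j\omega_t+\sum_{i=1}^mp_{t,i}G_i\chi_t .$$
It remains to show that $\lambda_0,\dots,\lambda_{T_1-1}$ are linearly independent functionals of $(G,\omega_0)$.

Suppose that $\lambda_\tau$ is a combination of its predecessors. The coefficients can be taken rational in $(\chi_0,p_0,\dots,p_{\tau-1})$. Every shifted family $(\chi_s,p_s,p_{s+1},\dots)$ is free, so the shifted relations hold as well. Hence all $\lambda_t$ vanish on the common kernel $Z$ of $\lambda_0,\dots,\lambda_{\tau-1}$.

The space $Z$ has a basis over $\mathbb Q(\chi_0,p_0,\dots,p_{\tau-1})$. For a vector of this basis, the coefficient of $p_{s,i}$ in $\lambda_t$ gives
$$c\,\Lambda_j^{t-1-s}G_i\Lambda^s\chi_0=0\qquad(t>s\ge\tau).$$
By the Vandermonde determinant, $G_i=0$. So $Z$ has codimension at least $mqr^2=T_1$, and therefore $\tau\ge T_1$. ∎

*Proof of part 2.* Let $\Sigma'$, with $n'\le n$ and $m'\le m$, explain the record. Change its state basis so that $A_0'$ is in rational canonical form. Then $A_0'$ has at most $n$ entries outside $\{0,1\}$, and
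$$\operatorname{trdeg}\big(\mathbb Q(\Sigma',x_0')/\mathbb Q\big)\le mn^2+O(n).$$

The field generated by $\Sigma'$, $x_0'$ and $(u_t,p_t')_{t<T_1}$ contains $(y_t)_{t<T_1}$. By Lemma 8, its transcendence degree over $\mathbb Q((u_t,y_t)_{t<T_1})$ is at most
$$mn^2+O(n)+mT_1-n_yT_1=O(n).$$

Put $k=\mathbb Q(\Sigma,x_0,(u_t,p_t)_{t<T_1})$. This field contains $x_{T_1}$ and the first $T_1$ samples, so $\operatorname{trdeg}(k(\Sigma')/k)=O(n)$. The rest of the experiment is free over $k$.

Apply Proposition 1 from time $T_1$, with $d=O(n)$ and $L=2\lfloor\log_2n\rfloor+1$. This needs $O(n\log n)$ further samples, and all implied constants depend only on $m,n_u,n_y$. By Lemma 1 and (F3), $\Sigma'$ is equivalent to $\Sigma$. Since $T_1\le mn^2/q$, the theorem follows. ∎

### E. Proof of Theorem 4

Write $N=[C\ D]$, $K=[A\ B]$ and $v=(x,u)$. For a vertex $b$ of $\mathbb P$, let $V_b$ be the set of $v$ for which $b$ is the unique maximizer of $N(p)v$ on $\mathbb P$. The rows $N_1,\dots,N_m$ are independent, so $V_b$ is a non-empty open cone. It does not depend on $\varepsilon$.

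Call a finite solution of $\Sigma$ from zero *extremal* if every $p_t$ is a vertex and $v_t\in\pm V_{p_t}$. By induction, the record of such a solution has only one explanation by $\Sigma$ from zero. Call $(x,x')$ *matched* if $x$ is the final state of an extremal solution and $x'$ is the final state of a zero-state solution of $\Sigma'$ with the same record. For a matched pair and any $u$, equality of the trajectory sets gives
$$\{N'(p')(x',u):p'\in\mathbb P'\}\subseteq\{N(p)(x,u):p\in\mathbb P\}. \tag{6}$$

**Step 1: matched states correspond linearly.** Let $a$ be the vertex maximizing $D(p)\delta$. Comparing the first samples gives $a'\in\mathbb P'$ with $D'(a')\delta=D(a)\delta$.

Let $(x,x')$ be matched and take $u=s\delta$. For large positive $s$, the vertex $a$ is the unique maximizer on the right of (6). For large negative $s$, it is the unique minimizer. Hence $C'(a')x'=C(a)x$, and the pair
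$$\big(A(a)x+sB(a)\delta,\ A'(a')x'+sB'(a')\delta\big)$$
is matched for all large $s$. Induction on $j$ now gives, for all matched pairs,
$$C'(a')A'(a')^jx'=C(a)A(a)^jx,\qquad C'(a')A'(a')^jB'(a')\delta=C(a)A(a)^jB(a)\delta .$$

For small $\varepsilon$ the triple $(A(a),B(a)\delta,C(a))$ is minimal, so $n'\ge n$. From now on let $n'=n$. Change the basis of $\Sigma'$ so that the two triples coincide. By observability, $x'=x$ in every matched pair.

**Step 2: every vertex is reached.** Fix a vertex $b$. For the time-invariant system $(A_0,B_0)$, the map $(u_0,\dots,u_n)\mapsto v_n$ is onto. So an open set of inputs gives $v_n\in V_b$.

The complement of $\bigcup_cV_c$ lies in finitely many hyperplanes. Each of them involves $u$, by the hypothesis on $D(p)\delta$. We can therefore also arrange that $v_t\in V_{c_t}$ for some vertices $c_t$ and all $t<n$.

For small $\varepsilon$, these memberships and the surjectivity persist under the scheduling $p_t=c_t$. Hence $V_b$ contains a non-empty open set $U_b$ of points $(x,u)$ such that $x$ ends an extremal solution.

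**Step 3: every vertex matrix occurs in $\Sigma'$.** Pick $v^0\in U_b$ and extend its extremal solution by one step at $b$. The model $\Sigma'$ explains the result, so $N'(b')v^0=N(b)v^0$ for some $b'\in\mathbb P'$. By (6), $N'(b')v\le N(b)v$ throughout $U_b$. Both sides are linear and agree at an interior point, so $N'(b')=N(b)$.

It follows that $(K(b)v,K'(b')v)$ is matched for every $v\in U_b$. By Step 1, $K'(b')=K(b)$.

Thus the affine family of system matrices of $\Sigma'$ contains the $m$-dimensional affine family of $\Sigma$. This gives $m'\ge m$. If $m'=m$, the families coincide, and so $\Sigma'$ is equivalent to $\Sigma$. ∎
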